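# The Maximal Local Order of Iterative Procedures for Large Nonlinear Systems with $m$ Function Values and $d$ Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the highest local order that a deterministic procedure without memory can guarantee at simple roots of analytic equations, when one iteration uses at most $m$ values of the operator and $d$ values of its derivative. The result holds for all $m,d\ge1$ on every real Banach space of dimension at least $2(m+d)+3$, finite or infinite. The maximal order is the largest upper-left entry among explicit products of $m$ matrices of size $2\times2$, and we give it in closed form for $d\le2$ and for $2d\ge3m$. The upper bound allows arbitrary adaptive nodes and arbitrary processing of the data. In these dimensions, the Cordero–Torregrosa bound $2^{m+d-1}$ is attained only for $(m,d)=(1,1)$ and $(1,2)$. Two procedures studied in the literature as eighth-order methods cannot guarantee more than order six in dimension at least 13, whatever weights they use.

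**Keywords:** simple root; system of nonlinear equations; Banach space; maximal order of convergence

**MSC:** 65H10; 65J15; 65Y20

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1}$$

where $F:\Omega\subset\mathbb B_1\to\mathbb B_2$ is differentiable, $\mathbb B_1$ and $\mathbb B_2$ are real Banach spaces, and $\Omega$ is open. A root $x_*$ is *simple* if $F'(x_*)$ has a bounded inverse. Multipoint procedures aim to approach such a root with high order while using few evaluations.

Behl, Argyros and Mallawi [1] compared the convergence radii of three such procedures, considered earlier in [2]. With $S_\sigma=I-F'(y_\sigma)^{-1}F'(x_\sigma)$, the first is

$$
\begin{aligned}
y_\sigma&=x_\sigma-F'(x_\sigma)^{-1}F(x_\sigma),\\
z_\sigma&=y_\sigma-\left(I+\tfrac14S_\sigma^2\right)F'(y_\sigma)^{-1}F(y_\sigma),\\
x_{\sigma+1}&=z_\sigma-\left(I+\tfrac12S_\sigma^2\right)F'(y_\sigma)^{-1}F(z_\sigma).
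\end{aligned}\tag{2}
$$

The second has the same pattern of evaluations and different weights. Both are quoted as having order eight, which is observed in [1] on scalar and decoupled equations. On the coupled system in Table 3 of [1], however, their computed orders are $5.9774$ and $5.9920$. This raises three questions.

1. Is the loss of order caused by the weights or by the evaluations themselves?
2. What is the highest order possible for systems with $m$ values of $F$ and $d$ values of $F'$?
3. Which procedures attain it?

For scalar equations, Kung and Traub [3] conjectured that $n$ evaluations permit order at most $2^{n-1}$, and Colbrook [4] proved this. For systems, the bound $2^{m+d-1}$ was proposed in [5] and proved by Castro Marín [6], who also refined it for paired evaluations. For (2), the bounds of [6] are $16$ and $12$. They come from embedding a scalar equation in a system, so they do not measure the effect of coupling, and [6] leaves their attainability open.

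In this paper, we answer all three questions for deterministic procedures without memory in dimension at least $2(m+d)+3$. Set

$$
M_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
M_1=\begin{pmatrix}2&1\\1&0\end{pmatrix},\quad
\widetilde M_1=\begin{pmatrix}2&0\\1&1\end{pmatrix},\quad
M_r=\begin{pmatrix}2r&0\\r&0\end{pmatrix}\quad(r\ge2), \tag{3}
$$

and call the subscript the *weight* of the matrix. Let $P(m,d)$ be the largest upper-left entry of a product of $m$ matrices from (3) with total weight at most $d$. Theorems 1 and 2 show that **the maximal order at simple roots of analytic equations is exactly $P(m,d)$**.

The optimal procedures build on classical steps. The matrix $M_0$ represents the frozen-derivative step of Traub [7], $M_1$ the step of King and Werner [8,9], and $M_2$ Jarratt's step [10]. For larger $r$, we extend Brent's scalar methods of order $2r$ [11] to Banach spaces.

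The main work is the upper bound. Its framework combines indistinguishable problems [12], adaptively hidden orthogonal directions [13–15], and the passage to a single entire counterexample used in [4,6,16]. The new part is an exact accounting of what unpaired derivative evaluations can reveal (Lemmas 2–4).

## 2. Local Convergence

A *procedure with budget $(m,d)$* receives a starting point $x_0$ and makes at most $m$ queries $F(x)$ and at most $d$ queries $F'(x)$. It then returns a point $\mathcal A(F,x_0)$. A derivative query returns the whole operator. Each node, each query type and the output are arbitrary deterministic functions of $x_0$ and the previous answers. If a rule is undefined or would exceed the budget, we let the procedure return $x_0$.

The procedure has *order $\vartheta$* on a class of operators if

$$\|\mathcal A(F,x_0)-x_*\|=O(\|x_0-x_*\|^{\vartheta})\qquad(x_0\to x_*)$$

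at every simple root of every $F$ in the class. The constant may depend on $F$ and $x_*$.

We first show that the order $P(m,d)$ is attained.

**Theorem 1.** *For all $m,d\ge1$ and all Banach spaces $\mathbb B_1,\mathbb B_2$, some procedure with budget $(m,d)$ has order $P(m,d)$ on the operators of class $C^{2d}$.*

**Proof.** Put $\varepsilon=\|x_0-x_*\|$. Say that the pair $(p,q)$, with $p\ge q\ge0$, has been reached if we have a point $x=x_*+O(\varepsilon^p)$ and, when $q>0$, an operator $A=F'(x_*)+O(\varepsilon^q)$. We start from $(1,0)$. It suffices to realize the action of each matrix of weight $r$ on $(p,q)$, using $F(x)$ and $r$ derivatives.

Let $e=x-x_*$ and $D=\int_0^1F'(x_*+\theta e)\,d\theta$. For every invertible $B$,

$$x-B^{-1}F(x)-x_*=B^{-1}(B-D)e. \tag{4}$$

Put $y=x-A^{-1}F(x)$ if $q>0$, and $y=x$ otherwise. Then $y-x_*=O(\varepsilon^{p+q})$, and (4) gives three steps.

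- Keeping $A$ and taking $x^+=y$ reaches $(p+q,q)$. This is $M_0$.
- Taking $A^+=F'(y)$ and $x^+=x-(A^+)^{-1}F(x)$ reaches $(2p,p+q)$. This is $\widetilde M_1$.
- Taking instead $A^+=F'((x+y)/2)$ gives $A^+-D=O(\varepsilon^{p+q})$ and reaches $(2p+q,p)$. This is $M_1$. The midpoint rule, and hence $C^3$, is needed only when $q>0$, in which case $d\ge2$.

Now let $r\ge2$ and $\rho=\varepsilon^p$. Put $\theta_1=0$, and let $\theta_2,\dots,\theta_r$ be the zeros of the orthogonal polynomial of degree $r-1$ for the weight $\theta$ on $[0,1]$. Write $\omega_j=\prod_{i\le j}(\theta-\theta_i)$. Then $\omega_r$ is orthogonal on $[0,1]$ to all polynomials of degree at most $r-2$.

Set $z_1=x$. Given $z_1,\dots,z_j$, let $J_j$ be the operator polynomial of degree less than $j$ with $J_j(\theta_i)=F'(z_i)$. Let $\gamma_j^w$ be the polynomial curve of degree at most $j$ with $\gamma_j^w(\theta_i)=z_i$ and $\gamma_j^w(1)=w$. Define $w_j$ by the linear equation

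$$F(x)+\int_0^1J_j(\theta)(\gamma_j^{w_j})'(\theta)\,d\theta=0, \tag{5}$$

and, if $j<r$, put $z_{j+1}=\gamma_j^{w_j}(\theta_{j+1})$.

Write $\gamma_j=\gamma_j^{x_*}$. We show by induction that $\gamma_j^{(l)}=O(\rho^l)$ on $[0,1]$ for all $l\ge1$. This is clear for $j=1$. If it holds for $j$, the chain rule and the integral formula for divided differences give

$$F'(\gamma_j)-J_j=\omega_jR_j,\qquad R_j^{(l)}=O(\rho^{j+l})\quad(j+l\le2r-1).$$

In particular, $J_j=F'(x_*)+O(\rho)$. The coefficient of $w_j$ in (5) is $\int_0^1J_j\omega_j'\,d\theta/\omega_j(1)=F'(x_*)+O(\rho)$, so it has a bounded inverse. Since $F(x)+\int_0^1F'(\gamma_j)\gamma_j'\,d\theta=0$, we obtain

$$w_j-x_*=O\left(\left\|\int_0^1\omega_jR_j\gamma_j'\,d\theta\right\|\right)=O(\rho^{j+1}). \tag{6}$$

Hence $\gamma_{j+1}-\gamma_j$ has degree at most $j+1$ and coefficients $O(\rho^{j+1})$. This completes the induction.

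For $j=r$, orthogonality lets us subtract from $R_r\gamma_r'$ in (6) its Taylor polynomial of degree $r-2$. The remainder is $O(\rho^{2r})$. Thus $x^+=w_r$ and $A^+=J_r(1)$ reach $(2rp,rp)$. $\square$

Secondly, we show that this order cannot be exceeded. From now on, all objects depend on a parameter $\varepsilon$ running through a positive sequence that tends to zero. We pass to subsequences finitely many times, so that every real quantity considered has a limit in $[-\infty,\infty]$. The notation $a\not\to b$ means that the limit of $a$ differs from $b$. A polynomial is *bounded* if its degree and coefficients are bounded along the sequence. A *double zero* is a point where a function and its gradient both vanish.

Let $T$ be a fixed point. If $Q\not\to T$, choose a coordinate $v$ with $v(Q)\not\to v(T)$ and put

$$L_Q=\frac{v-v(Q)}{v(T)-v(Q)}.$$

This affine function is bounded, vanishes at $Q$ and equals $1$ at $T$.

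**Lemma 1.** *Let $\Phi$ be a bounded polynomial on $\mathbb R^l$ with $\Phi(T)\not\to0$, and let $Q_1,\dots,Q_r\in\mathbb R^l$. There is a bounded polynomial $\chi$ of degree at most $2r$ such that $\chi(T)\not\to0$ and $\nabla(\Phi\chi)(Q_i)=0$ for all $i$. If some $Q_i\to T$, degree $2r-1$ suffices.*

**Proof.** Suppose exactly $s$ of the points tend to $T$, and let $V$ be the product of $L_{Q_i}^2$ over the others. If $s=0$, take $\chi=V$.

Otherwise, $f=1/(\Phi V)$ has uniformly bounded derivatives of each order on a fixed ball about $T$. For $Q$ in this ball,

$$f(v)=f(Q)+\sum_i(v-Q)_i\,f_i(v),\qquad f_i(v)=\int_0^1\partial_if(Q+\theta(v-Q))\,d\theta.$$

Apply the same formula to the $f_i$, and continue for $2s$ rounds, using each of the $s$ points twice. This writes $f$ as a bounded polynomial $\chi_0$ of degree at most $2s-1$, plus a function with double zeros at these points.

Take $\chi=V\chi_0$. At the $s$ points, $\Phi\chi$ has value $1$ and zero gradient, so $(\Phi\chi)(T)\to1$. At the other points it has double zeros. $\square$

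**Construction of a difficult equation.** Let $\mathcal A$ have budget $(m,d)$ on the Euclidean space $E=\mathbb R^{2(m+d)+3}$, and start it at $0$. Fix $R,\eta>0$ and a finite set $Z\subset E\setminus\{0\}$. Choose a unit vector $u_0$ orthogonal to no point of $Z$.

We shall extend $u_0$ to an orthonormal family $u_0,u_1,\dots$, with coordinates $\xi_j=\langle u_j,\cdot\rangle$, and choose polynomials $\varphi_j$ in $\xi_0,\dots,\xi_{j-1}$. Put

$$G_j(x)=x-\sum_{i=1}^j\varphi_i(x)u_i,\qquad h_j=\varphi_j(0,h_1,\dots,h_{j-1}).$$

Suppose that $j\ge0$ queries, at nodes $x_1,\dots,x_j$, have been answered, and that $u_i,\varphi_i$ are fixed for $i\le j$. For a polynomial $f$ in $\xi_1,\dots,\xi_j$, write $f[h]=f(h_1,\dots,h_j)$. We use three terms.

- $f$ has *cost $c$* if $\varepsilon^cf$ is bounded. It then has every larger cost as well.
- $f$ is a *witness* if it vanishes at the function nodes, has zero gradient at the derivative nodes, and satisfies $f[h]\not\to0$.
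- $f$ is a *marker* if it vanishes at the derivative nodes and satisfies $f[h]\not\to0$. We normalize markers so that $f[h]=1$.

A witness is a perturbation that is invisible to the queries made so far but moves the root. Let $c_j\ge1$ be the least positive integer for which a witness of cost $c_j$ exists along some subsequence. Such an integer exists: use $1$ if $j=0$ and $(\xi_j/h_j)^2$ otherwise. Pass to that subsequence, and let $f$ be the witness.

Apply Lemma 1 in the variable $\xi_0$, with $T=0$, to $\prod_{z\in Z}(1-\xi_0/\xi_0(z))^2$. After normalization, it gives a bounded polynomial $\Lambda$ with $\Lambda(0)=1$, double zeros on $\xi_0(Z)$, and $\Lambda'(\xi_0(x_i))=0$ for $i\le j$. Set

$$\varphi_{j+1}=b_j\varepsilon^{c_j}\Lambda(\xi_0)f/f[h],\qquad\text{so that}\qquad h_{j+1}=b_j\varepsilon^{c_j}.$$

Here $b_j>0$ is independent of $\varepsilon$ and so small that $|\varphi_{j+1}|\le\eta/(m+d+1)$ on the complex ball of radius $R$.

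The procedure now names a node or an output $x_{j+1}$, and we may assume that the type of this action is independent of $\varepsilon$. Choose $u_{j+1}$ orthogonal to $u_0,\dots,u_j,x_1,\dots,x_{j+1}$. The dimension of $E$ permits this. If the action is a query, answer it with $G_{j+1}$. If it is the output, set $n=j$ and $G=G_{n+1}$.

Each $\varphi_i$ is invisible to the queries before query $i$, so this is the run of $\mathcal A$ on $G$. The map $G$ is triangular and hence a polynomial automorphism. It agrees with the identity to first order on $Z$, and differs from it by at most $\eta$ on the complex ball of radius $R$. Its root $\zeta=\sum_{j=1}^{n+1}h_ju_j$ is not a node, and

$$0<|\zeta|=O(\varepsilon),\qquad|\mathcal A(G,0)-\zeta|\ge b_n\varepsilon^{c_n}. \tag{7}$$

We must prove that $c_n\le P(m,d)$. By minimality, a witness found along any further subsequence bounds $c_j$. The polynomial $\xi_j/h_j$ has cost $c_{j-1}$ and vanishes at $x_1,\dots,x_j$. Its product with a marker is a witness. Therefore

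$$c_j\le c_{j-1}+q\quad\text{if a marker of integer cost $q\ge0$ exists after $j$ queries.} \tag{8}$$

**The induction conditions.** Through Lemma 4, $m$ and $d$ denote the numbers of function and derivative queries *already made*. A *block* is a function query together with the consecutive derivative queries that follow it.

Let $K(m,d)$ consist of the nonnegative pairs that are componentwise at most a convex combination of vectors $M(1,0)^{\mathsf T}$. Here $M$ ranges over the products defining $P(m,d)$, with the empty product when $m=0$. A matrix of weight $r$ maps $K(m,d)$ into $K(m+1,d+r)$. Also, $(p,0)\in K(m,d)$ exactly when $0\le p\le P(m,d)$.

Between blocks, a *state* is a pair of integers $p\ge q\ge0$ with $c_{m+d}\le p$, together with a marker $y$ of cost $q$. Put

$$N_r=\max\{2rp,(2r+2)q\}.$$

If the next block starts with query $k$, put $t=\xi_k/h_k$, which has cost $p$. We study this block through the map $(y,t):E\to\mathbb R^2$.

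- The root maps to $T=(1,1)$.
- Earlier derivative nodes map to $\mathbf 0=(0,0)$.
- The function nodes up to $x_k$ map to the line $t=0$. Write $(a,0)$ for the image of $x_k$.
- The derivative nodes of the block map to points $Q_i=(\alpha_i,\beta_i)$.

Suppose the preceding block began in the state $(p_0,q_0)$ and contained $r_0$ derivative queries. Put

$$H_r=q_0+(2r_0+2r+2-\delta)p_0,$$

where $\delta=1$ if one of that block's points $Q_i$ tended to $T$, and $\delta=0$ otherwise. If there is no preceding block, put $H_r=0$.

A state is *wide* if $p\ge2q$ and $(p,q)\in K(m,d)$. It is *narrow* if $p\le2q$, $d\ge1$, the marker vanishes at **all** nodes so far, and the following conditions hold:

$(B_1)$ $p\le P(m,d)$ and $q\le P(m,d-1)$.

$(B_2)$ $(p+q,q)\in K(m+1,d)$.

$(B_3)$ $(2p+q,p)\in K(m+1,d+1)$.

$(B_4)$ $(H_1,2q)\in K(m+1,d+1)$, and $H_r\le N_r$ for all $r\ge2$.

Wide states also satisfy $p\le P(m,d)$, $(B_2)$ and $(B_3)$. Applying $M_r$ to $(p,0)$, or $M_{r+1}$ to $(q,0)$, gives

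$$
\begin{aligned}
(N_r,N_r/2)&\in K(m+1,d+r)&&(r\ge2,\text{ either kind of state}),\\
(4q,2q)&\in K(m+1,d+1)&&(\text{narrow state}).
\end{aligned}\tag{9}
$$

Averaging the two terms of $N_r$ with weights $1/r$ and $1-1/r$ gives

$$p+2rq\le2p+(2r-1)q\le N_r\qquad(r\ge2). \tag{10}$$

Consider a block that begins in a wide or narrow state, and its first $r$ derivative queries. Let $\Phi(y,t)$ be a bounded polynomial with $\Phi(T)\not\to0$ and zero gradient at $\mathbf 0,Q_1,\dots,Q_r$. It is a witness if it is divisible by $t$. In a narrow state, it suffices instead that $\Phi(\mathbf 0)=\Phi(a,0)=0$. A monomial $y^it^j$ has cost $iq+jp$.

One such witness will be used repeatedly:

$$\Phi=g(t)-g'(0)\,t\,W(y,t). \tag{11}$$

Here $g$ is bounded, with $g(0)=0$, $g'(\beta_i)=0$ and $g(1)\not\to0$. The polynomial $W$ is bounded, with $W(\mathbf 0)=1$, $W(T)\to0$ and double zeros at the $Q_i$. If all $\alpha_i\to1$, the *standard choice* is $W=\prod_i(1-y/\alpha_i)^2$, for which $tW$ has cost $p+2rq$.

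Finally, put $e_\alpha(y)=(y-\alpha)/(1-\alpha)$ whenever $\alpha\not\to1$. Let $\lambda_i$ be a linear form in $(y,t)$, with unit coefficient vector, that vanishes at $Q_i$. If $\alpha_i\to1$, then $\lambda_i(T)\to0$ exactly when $Q_i\to T$.

**Lemma 2.** *Let $r\ge1$ and $\alpha_i\not\to1$ for all $i\le r$. If the state is wide or $\lambda_1(T)\not\to0$, then $c_{k+r}\le2p+(2r-1)q$. Otherwise, $c_{k+r}\le\max\{(2r+2)q,H_r\}$.*

**Proof.** Put $e=e_{\alpha_1}$ and $V=\prod_{i=2}^re_{\alpha_i}^2$. If $\lambda_1(T)\not\to0$, use the witness $t\lambda_1eV$. In a wide state, use $tye^2V$. Both have the asserted cost.

In the remaining case, the state is narrow, and we may rescale $\lambda_1$ to $y-\tau t$ with $\tau\to1$. If $a$ is bounded, take

$$\Phi=yeV\,\big(ye-e(a)\lambda_1\big).$$

It has double zeros at $\mathbf 0$ and at all $Q_i$, vanishes at $(a,0)$, and tends to $1$ at $T$. Its cost is $\max\{(2r+2)q,p+2rq\}=(2r+2)q$.

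Now let $|a|\to\infty$. We first find a polynomial $f$ of cost $H_r$ that satisfies all the conditions for a witness, except that $f(x_k)$ is merely bounded. If there is no preceding block, take $f=1$.

Otherwise, let $(y_0,t_0)$ be the map of the preceding block, and let $Q$ be the image of $x_k$ under it. Start from $y_0t_0$ if $Q\to T$, and from $y_0t_0L_Q$ if not. Apply Lemma 1 in this plane to the images of the last $r_0+r$ derivative nodes. The resulting $f$ has the required properties and cost $q_0+2p_0+(2r_0+2r-\delta)p_0=H_r$.

Put

$$\Gamma(y)=\int_0^y\theta\prod_{i=1}^r\frac{(\theta-\alpha_i)^2}{1+\alpha_i^2}\,d\theta.$$

The product converges to a nonzero square, so $\Gamma(a)\to\infty$. Since $y$ vanishes at every node before $x_k$, the polynomial $f-f(x_k)\Gamma(y)/\Gamma(a)$ is a witness of the asserted cost. $\square$

**Lemma 3.** *For $r\ge2$, we have $c_{k+r}\le N_r$.*

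**Proof.** Let $\omega(t)=\prod_{i\le r}(t-\beta_i)/\sqrt{1+\beta_i^2}$, and let $\bar\omega\ne0$ be its limit.

Suppose at most $r-2$ of the limits of the $\beta_i$ lie in $(0,1)$. Choose a nonzero polynomial $\pi$ of degree at most $r-2$ with $\bar\omega\pi\ge0$ on $[0,1]$. Then $\int_0^t\theta\,\omega(\theta)\pi(\theta)\,d\theta$ is a witness of cost $2rp$. We may therefore assume that

$$\text{at most one of the limits of the }\beta_i\text{ lies outside }(0,1). \tag{12}$$

Call the configuration *Gaussian* if $\bar\omega$ is orthogonal on $[0,1]$ to all polynomials of degree less than $r$. The limits of the $\beta_i$ are then the $r$ Gauss–Legendre nodes. In every other case, some $\pi$ of degree less than $r$ gives a polynomial $g=\int_0^t\omega\pi\,d\theta$, of degree at most $2r$, that is suitable for (11).

Let $S=\{i:\alpha_i\to1\}$. If $S$ is empty, the claim follows from Lemma 2, (10) and $(B_4)$.

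*Case 1: $0<|S|<r$.* Suppose first that $Q_i\to T$ for every $i\in S$. Then $|S|=1$ by (12). Apply Lemma 1, with this one point, to $ty\prod_{i\notin S}e_{\alpha_i}^2$. The resulting witness has cost $2p+(2r-1)q$.

Otherwise, relabel the points so that $1\in S$ and $\beta_1\not\to1$. For $j\notin S$, let $\mu_j$ be an affine function with unit coefficient vector that vanishes at $Q_1$ and $Q_j$. If some $\mu_j(T)\not\to0$, then $t\lambda_1\mu_je_{\alpha_j}$ has double zeros at $\mathbf 0,Q_1,Q_j$ and a nonzero limit at $T$. Lemma 1 for the other $r-2$ points gives a witness of total degree at most $2r$.

Suppose instead that $\mu_j(T)\to0$ for every $j\notin S$. The equation $\mu_j(Q_1)=0$ forces $\mu_j$ to converge to a nonzero multiple of $y-1$. The equation $\mu_j(Q_j)=0$ then forces $|\beta_j|\to\infty$. By (12), there is only one such $j$, and the configuration is not Gaussian. Use (11) with

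$$W=\frac{\mu_j}{\mu_j(\mathbf 0)}\left(1-\frac t{\beta_j}\right)\left(1-\frac y{\alpha_1}\right)\prod_{i\in S\setminus\{1\}}\left(1-\frac y{\alpha_i}\right)^2.$$

Again the witness has total degree at most $2r$, and hence cost $2rp$.

*Case 2: $|S|=r$.* If the configuration is not Gaussian, use (11) with the standard $W$, together with (10).

If it is Gaussian, then $\omega(t)-\omega(0)\prod_i(1-y/\alpha_i)$ is a marker of cost $rp$. By (8),

$$c_{k+r}\le c_{k+r-1}+rp. \tag{13}$$

We seek a witness for the first $r-1$ points in the form

$$\Phi=g(t)+(y-1)t\,v(t)+C(y-1)^2t,$$

where $g(0)=0$, $\deg g\le r$, $\deg v\le r-2$, and $C$ is a number. The conditions

$$\Phi(T)=1,\qquad\Phi_t(\mathbf 0)=0,\qquad\nabla\Phi(Q_i)=0\quad(i<r)$$

form a square linear system of size $2r$.

In the limiting homogeneous system, $g(1)=0$, and both $v$ and $g'$ vanish at $r-1$ Gauss nodes. Thus $v=0$. The Gauss rule and $\int_0^1g'=0$ show that $g'$ also vanishes at the last node. Hence $g=0$, and then $C=0$. The original system therefore has a bounded solution, and $c_{k+r-1}\le\max\{rp,p+2q\}$. By (13), this proves the claim unless $r=2$ and the state is narrow.

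In that last situation, suppose first that $a\not\to1$. Apply Lemma 1 in the variable $y$ to $y^2e_a$ and the points $\alpha_1,\alpha_2\to1$. This gives a witness for both queries of cost $6q$.

If $a\to1$, take $\Phi=Ay^2(y-a)+Byt+Ct^2$ and require $\Phi(T)=1$ and $\nabla\Phi(Q_1)=0$. With $\beta=\lim\beta_1=(3\pm\sqrt3)/6$, the limiting homogeneous equations are

$$B+C=A+B\beta=B+2C\beta=0.$$

They have only the zero solution, because $\beta\ne1/2$. So $c_{k+1}\le\max\{2p,3q\}$, and (13) gives $c_{k+2}\le N_2$. $\square$

**Lemma 4.** *A wide or narrow state exists before the first block and after every block.*

**Proof.** If no query precedes the first block, $(1,0)$ with marker $1$ is wide. If $d\ge1$ derivative queries precede it, the constant $1$ is still a witness. Then $(1,1)$ with marker $\xi_d/h_d$ is narrow, since $(2,1)\in K(1,d)$ and $(4,2)\in K(1,d+1)$. This also covers a run with no function query.

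Consider a block with $r$ derivative queries that begins in the state $(p,q)$. We construct a new state $(p',q')$ with counts $(m+1,d+r)$. Whenever the new state is narrow, its marker will be $\xi_{k+r}/h_{k+r}$, which vanishes at all nodes and has cost $c_{k+r-1}$. Its numbers $H$ are

$$H'_l=q+(2r+2l+2-\delta)p,$$

where $\delta$ now refers to the present block.

*Case $r=0$.* By (8), $c_k\le p+q$. The state $(p+q,q)$ is wide by $(B_2)$.

*Case $r=1$.* If $\alpha_1\to1$ and $\beta_1\not\to1/2$, use (11) with $g=(t^2-2\beta_1t)/\sqrt{1+\beta_1^2}$ and the standard $W$. This gives

$$c_{k+1}\le\max\{2p,p+2q\}. \tag{14}$$

Suppose $Q_1\to T$, and take $(p',q')=(\max\{2p,p+2q\},\,p+q)$. We check that it is narrow. Its condition $(B_1)$ follows from the old $(B_2)$ and $(B_3)$. If the old state is wide, then $(p',q')=\widetilde M_1(p,q)\in K(m+1,d+1)$, which gives the new $(B_2)$ and $(B_3)$. If it is narrow, these follow from

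$$(p'+q',q')=M_1(p+q,q),\qquad(2p'+q',p')\le M_2(p+q,q).$$

For $(B_4)$, we have

$$(H_1',2q')=(5p+q,\,2p+2q)=\left[\left(1-\frac qp\right)M_1+\frac qp\widetilde M_1\right](2p+q,p),$$

and $H_l'\le(2l+4)p\le2lp'$ for $l\ge2$.

Suppose $Q_1\not\to T$. If $\lambda_1(T)\not\to0$, then $\lambda_1$ is a marker of cost $p$. Otherwise $\alpha_1\not\to1$, and $ye_{\alpha_1}$ is a marker of cost $2q$. By (8), we obtain the wide state $(2p+q,p)$, unless the old state is narrow and $\lambda_1(T)\to0$. In that event, Lemma 2, (9) and $(B_4)$ give the wide state $(\max\{4q,H_1\},2q)$.

In particular, after the first derivative query of any block,

$$c_{k+1}\le\begin{cases}2p+q,&\text{from a wide state},\\ \max\{2p+q,4q,H_1\},&\text{from a narrow state}.\end{cases} \tag{15}$$

*A criterion for $r\ge2$.* Suppose $c_{k+r}\le p'$ and $c_{k+r-1}\le q'$. The new state is narrow if, for some $U\le P(m+1,d+r-1)$,

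$$
\begin{gathered}
p\le q'\le p'\le\min\{2q',N_r\},\qquad H_1'\le4q',\\
q'\le U,\qquad2p'+q'\le4U,\qquad(p'+q',q')\in K(m+2,d+r).
\end{gathered}\tag{16}
$$

Indeed, (9) gives $(B_1)$, and $(B_2)$ is assumed. The vector $(4U,2U)\in K(m+2,d+r+1)$ dominates the vectors in $(B_3)$ and $(B_4)$. Finally, $H_l'=H_1'+2(l-1)p\le(2l+2)q'$.

*Case $r\ge3$.* By Lemma 3, we may take $p'=N_r$ and $q'=U=N_{r-1}$. Then $p'\le3U/2$, so $(p'+q',q')\le M_1(U,U/2)$. Also, $H_1'\le(2r+5)p\le8(r-1)p\le4U$. Thus (9) gives (16).

*Case $r=2$ and $2p\le3q$.* The old state is narrow, and $N_2=6q$. By Lemma 3 and (15), we may take $p'=6q$ and $q'=U=\max\{4q,H_1\}$. Since $H_1\le H_2\le N_2$, we have $4q\le U\le6q$. Now $H_1'\le13q$ and $(p'+q',q')\le M_1(U,2q)$, which give (16).

*Case $r=2$ and $2p>3q$.* Here $N_2=4p$. Suppose first that neither point tends to $T$. If both $\alpha_i\not\to1$, use the marker $ye_{\alpha_1}e_{\alpha_2}$. If some $\alpha_i\to1$, use $\lambda_iL_{Q_j}$ with $j\ne i$. Each has cost $2p$, so $(4p,2p)$ is a wide state.

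Assume from now on that one of the points tends to $T$, so that $H_1'=q+7p$.

If $\alpha_1\to1$ and $\beta_1\not\to1/2$, then (14) applies. From a wide state, the marker $\xi_{k+2}/h_{k+2}$ again gives the wide state $(4p,2p)$. From a narrow state, take

$$p'=4p,\qquad q'=p+2q,\qquad U=2p+q.$$

Then (16) follows from $q\le p\le2q$ and $(p'+q',q')\le M_1(2p+q,p)$.

In the remaining cases, $Q_2\to T$. If $Q_1\to(1,1/2)$, use (11) with the standard $W$ and $g=\int_0^t(\theta-\beta_1)(\theta-\beta_2)\,d\theta$. Here $g(1)\to1/12$, and the cost is $\max\{3p,p+4q\}\le3p+q$. If $\alpha_1\not\to1$, apply Lemma 1 to $tye_{\alpha_1}^2$ and the point $Q_2$, which gives cost $2p+3q$. In both cases,

$$c_{k+2}\le w:=\max\{3p+q,\,2p+3q\},\qquad w\le4p,\qquad2w\le3(2p+q).$$

If the old state is wide or $H_1\le2p+q$, take $p'=w$ and $q'=U=2p+q$, as (15) permits. The vector $(p'+q',q')$ is dominated by $M_1(2p+q,p)$ when $w=3p+q$, and by $M_2(p+q,q)$ otherwise. So (16) holds.

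If the old state is narrow and $H_1>2p+q$, take $p'=\max\{w,H_1\}$ and $q'=U=H_1\le4p$. Here $w=2p+3q$, so $p'\le U+2q$. Hence $(p'+q',q')\le M_1(H_1,2q)$, and (16) holds again. $\square$

We return to using $(m,d)$ for the budget.

**Theorem 2.** *Let $m,d\ge1$, and let $\mathbb B$ be a real Banach space of dimension at least $2(m+d)+3$. For every procedure $\mathcal A$ on $\mathbb B$ with budget $(m,d)$, there are an entire map $F:\mathbb B\to\mathbb B$, a simple root $x_*$, and points $a_\sigma\to x_*$ with $a_\sigma\ne x_*$, such that*

$$\frac{\|\mathcal A(F,a_\sigma)-x_*\|}{\|a_\sigma-x_*\|^{\vartheta}}\longrightarrow\infty\qquad\text{for every }\vartheta>P(m,d).$$

*Consequently, the maximal order is $P(m,d)$ on every class of $C^{2d}$ operators on $\mathbb B$ that contains the entire maps.*

**Proof.** Write $P=P(m,d)$. Lemma 4 and the monotonicity of $P$ in both arguments give $c_n\le P$. By (7), for any $\vartheta>P$, a small enough $\varepsilon$ therefore produces a map $G$ with

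$$0<|\zeta|\le\eta,\qquad|\mathcal A(G,0)-\zeta|\ge|\zeta|^\vartheta. \tag{17}$$

First let $\mathbb B=E$. We construct polynomial automorphisms $F_\sigma$ with roots $a_\sigma$, starting from $F_0=I$ and $a_0=0$. *Run $\sigma$* is the run of $\mathcal A$ on $F_\sigma$ from $a_{\sigma-1}$, and $w_\sigma$ is its output.

A query to $G\circ F_{\sigma-1}$ at $x$ can be answered by one query of the same type to $G$ at $F_{\sigma-1}(x)$. Thus

$$G\longmapsto F_{\sigma-1}\big(\mathcal A(G\circ F_{\sigma-1},a_{\sigma-1})\big)$$

is a procedure with the same budget. Apply the construction to it with $\vartheta=P+1/(2\sigma)$. Let $Z$ be the image under $F_{\sigma-1}$ of all nodes of earlier runs. Choose $R$ so that the complex ball of radius $R$ contains $F_{\sigma-1}(\{|z|\le\sigma+1\})$. Put $F_\sigma=G\circ F_{\sigma-1}$.

This preserves all values and derivatives at earlier nodes. The new nodes are not roots, so inductively $0\notin Z$ at every stage.

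We have $F_{\sigma-1}(a_\sigma)=\zeta$, and both $F_{\sigma-1}$ and its inverse are locally Lipschitz. By (17), for small $\eta$ there is a constant $L$, independent of $\eta$, such that

$$0<|a_\sigma-a_{\sigma-1}|\le L|\zeta|,\qquad|w_\sigma-a_\sigma|\ge\min\{1,|\zeta|^\vartheta/L\}.$$

Let $\Delta_\sigma$ be the minimum of $1$ and the numbers $|a_i-a_{i-1}|$ and $|w_i-a_i|$ for $1\le i\le\sigma$. Choose $\eta\le2^{-\sigma-1}$ so small that

$$|a_\sigma-a_{\sigma-1}|\le4^{-\sigma}\Delta_{\sigma-1},\qquad|w_\sigma-a_\sigma|\ge|a_\sigma-a_{\sigma-1}|^{P+1/\sigma}.$$

The maps $F_\sigma$ converge uniformly on complex balls to an entire map $F$. The points $a_\sigma$ converge to a root $x_*$, with $|x_*-a_\sigma|\le\Delta_\sigma/3$. Since $|x_*|\le1/3$ and $|F(z)-z|\le1/2$ for $|z|\le2$, Cauchy's estimate gives $\|F'(x_*)-I\|\le1/2$. So the root is simple.

All answers in run $\sigma$ are preserved in the limit. Hence $\mathcal A(F,a_{\sigma-1})=w_\sigma$, and

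$$|w_\sigma-x_*|\ge\tfrac23|a_\sigma-a_{\sigma-1}|^{P+1/\sigma},\qquad0<|a_{\sigma-1}-x_*|\le\tfrac43|a_\sigma-a_{\sigma-1}|.$$

This proves the assertion on $E$.

In general, write $\mathbb B=E\oplus\mathbb B_0$ with $\mathbb B_0$ closed. Running $\mathcal A$ on the maps $F\oplus I$ and projecting its output onto $E$ gives a procedure on $E$ with the same budget. Apply the result to that procedure. The final assertion follows from Theorem 1. $\square$

Next, we evaluate the maximum.

**Corollary 1.** *Let $m,d\ge1$, and put $\kappa_0=3/2$, $\kappa_1=5/2$ and $\kappa_r=2r$ for $r\ge2$.*

*(i) If $d=lm+j$ with $0\le j<m$, then $P(m,d)\le\kappa_l^{m-j}\kappa_{l+1}^{j}$. Equality holds whenever $2d\ge3m$.*

*(ii) $P(m,1)=m+1$ and $P(m,2)=\max\{2m+2,\ \lfloor(m+3)^2/4\rfloor-2\}$.*

*(iii) $P(m,d)=2^{m+d-1}$ only for $(m,d)=(1,1)$ and $(1,2)$.*

**Proof.** (i) The matrices (3) preserve the cone $0\le q\le p$. On this cone, a matrix of weight $r$ multiplies

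$$\nu(p,q)=\max\{p,\tfrac23(p+q)\}$$

by at most $\kappa_r$. The sequence $\kappa_r$ increases and its consecutive ratios decrease, so the product of these factors is largest for balanced weights. Equality is immediate for $l\ge2$. If $l=1$ and $j\ge m/2$, apply each $M_1$ directly after an $M_2$. It then multiplies $p$ by exactly $5/2$.

(ii) The first matrix of positive weight is best applied first. This gives $m+1$ for $d=1$, and $2m+2$ if $M_2$ is used. With two matrices of weight one, the second acts on $(a,1)$, where $2\le a\le m$, and is followed by $j=m-a$ copies of $M_0$. The choice $\widetilde M_1$ gives $(a+1)(j+2)-2$. The choice $M_1$ gives $a(j+2)+1$, which is no larger when $j\ge1$ and is below $2m+2$ when $j=0$. Maximize over $a$.

(iii) A first factor of weight $r$ gives $\nu\le2^r$, and each later factor of weight $r$ contributes at most $\kappa_r<2^{r+1}$. So equality requires $m=1$ and $2d=2^d$. $\square$

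## 3. Numerical Examples

The values in this section are exact consequences of Section 2. No floating-point experiments are involved.

**Example 1.** Multiplying the matrices (3) gives Table 1.

**Table 1.** Maximal order $P(m,d)$ in dimension at least $2(m+d)+3$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|---|
| $m=1$ | 2 | 4 | 6 | 8 | 10 | 12 |
| $m=2$ | 3 | 6 | 10 | 16 | 24 | 36 |
| $m=3$ | 4 | 8 | 14 | 24 | 40 | 64 |
| $m=4$ | 5 | 10 | 20 | 36 | 60 | 100 |
| $m=5$ | 6 | 14 | 28 | 48 | 84 | 144 |

For instance, $P(5,2)=14$ is attained by the steps $M_1,M_0,\widetilde M_1,M_0,M_0$, in that order. Without $\widetilde M_1$, the largest value is $13$.

**Example 2.** Consider any procedure that evaluates $F$ and $F'$ at one point, then both at a second point, and finally $F$ at a third. This includes the first two procedures of [1], with any weights.

In the construction of Section 2, we have $x_1=x_2$ and $x_3=x_4$. The squares of $\xi_1/h_1$ and $\xi_3/h_3$ are witnesses after two and four queries, respectively. Hence $c_2\le2$ and $c_4\le4$. Moreover, $\xi_3/h_3$ is a marker of cost $2$, so (8) gives $c_5\le6$.

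The reductions in the proof of Theorem 2 preserve this pattern of queries, so that proof applies with $6$ in place of $P$. In dimension at least $13$, no such procedure has order above six on all analytic systems. This bound matches the orders observed in [1] on a three-dimensional coupled system.

**Example 3.** The budget $(3,2)$ of (2) does allow order eight if the nodes are changed. Solving (5) for $r=2$ and appending two steps $M_0$ gives

$$
\begin{aligned}
v_\sigma&=F'(x_\sigma)^{-1}F(x_\sigma),& y_\sigma&=x_\sigma-\tfrac23v_\sigma,\\
A_\sigma&=\tfrac12\big(3F'(y_\sigma)-F'(x_\sigma)\big),& z_\sigma&=x_\sigma-\tfrac14A_\sigma^{-1}\big(3F'(y_\sigma)+F'(x_\sigma)\big)v_\sigma,\\
w_\sigma&=z_\sigma-A_\sigma^{-1}F(z_\sigma),& x_{\sigma+1}&=w_\sigma-A_\sigma^{-1}F(w_\sigma).
\end{aligned}
$$

Newton–Jarratt compositions of this kind are known [17]. This one has order eight at simple roots of $C^4$ operators. Theorem 2 shows that no procedure with its budget has higher order in dimension at least $13$.

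**Remark 1.** Some restriction on the dimension is necessary, since the scalar methods of [3] have order $2^m$ with budget $(m,1)$. We do not claim that $2(m+d)+3$ is the least sufficient dimension. Our model counts evaluations only, and it excludes memory and randomization. It also excludes divided-difference operators as single queries, so the third procedure of [1] is not covered.

## 4. Conclusions

For every budget of $m\ge1$ function values and $d\ge1$ derivatives, the maximal order of deterministic procedures without memory at simple roots of analytic systems is $P(m,d)$, provided the dimension is at least $2(m+d)+3$. Compositions of four explicit kinds of step attain this order. For any procedure with the same budget, a single entire map rules out every higher order. In these dimensions, $P(m,d)$ replaces $2^{m+d-1}$ as the sharp standard of optimality. The least dimension at which this value applies is not determined here.
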